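# SUMS OF HERMITIAN SQUARES AND MATRIX EVALUATIONS OF NONCOMMUTATIVE TRINOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of the matrices needed to test whether a noncommutative polynomial is a sum of hermitian squares cannot be bounded in terms of its number of terms. For an explicit sequence of trinomials in two variables with coefficients ±1, the least size at which positivity fails grows like the logarithm of the degree. For two terms, size 2 always suffices. The proof shows that $O(n)$ iterations of $M\mapsto MM^*M^2M^{*2}$ make every real $n\times n$ matrix nearly symmetric.

## 1. Introduction

### 1.1. Notation

By an *NC polynomial* we mean a real linear combination of words in noncommuting letters $X_1,X_2,\dots$, or $X,Y$ when there are two. The involution $*$ reverses words, and $\Sigma^2$ is the cone of sums of hermitian squares $\sum_i p_i^*p_i$. For $f=f^*$, let $\operatorname{size}(f)$ be the least $n$ such that $f(A)\not\succeq0$ for some tuple $A$ of symmetric $n\times n$ matrices. If there is no such $n$, put $\operatorname{size}(f)=\infty$.

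All matrices are real, and $M^*$ is the transpose of $M$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For $M\in\mathrm{GL}_n$, the vectors $\mu(M),\lambda(M)\in\mathbb R^n$ list in decreasing order the logarithms of the singular values and of the absolute values of the eigenvalues, respectively.

### 1.2. Motivation and Contribution

By Helton's theorem [Hel02, MP05], a symmetric $f$ belongs to $\Sigma^2$ exactly when $\operatorname{size}(f)=\infty$. The Newton chip method of Klep and Povh [KP10] shows that certificates of membership in $\Sigma^2$ are governed by sparsity: if $f$ has $t$ terms and degree $d$, then $O(td)$ words suffice. The same chips give $\operatorname{size}(f)\le td+1$ for $f\notin\Sigma^2$, see §2. We ask whether the degree is needed here.

*Is $\operatorname{size}(f)$, for $f\notin\Sigma^2$, bounded by a function of the number of terms of $f$?*

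There are reasons to expect such a bound. In one variable, scalars suffice. In several variables, the usual source of polynomials that small matrices fail to detect is polynomial identities, and these are never sparse. By Arvind, Mukhopadhyay and Raja [AMR16, Theorem 2], a nonzero polynomial with $t$ terms is not an identity of matrices of size $\lfloor\log_2t\rfloor+1$, whatever its degree.

Nevertheless the answer is negative, already for three terms. Define words
$$g_0=XY,\qquad g_{j+1}=g_j\,g_j^*\,g_j\,g_j\,g_j^*\,g_j^*. \tag{1}$$
We prove that the trinomial $f_j=1-g_j^*g_j+(g_j^2)^*g_j^2$, of degree $8\cdot6^j$, satisfies
$$\frac{j-1}{K}<\operatorname{size}(f_j)\le5j\qquad(j\ge1)$$
with an absolute constant $K$. Three terms is the minimum for such an example.

The lower bound, proved in §3, comes from an approximate identity. Although $g_j\neq g_j^*$, their values agree up to a relative error $2^{O(n)-j}$ on all pairs of symmetric $n\times n$ matrices. No bound on norms or condition numbers is assumed. In contrast, real matrices of size $n\ge2$ satisfy no nontrivial exact identity in multiplication and transposition [ADV12, Theorem 3.7].

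The closest earlier result we know is due to Thom [Tho13, Corollary 1.2]: for every $n$, some nontrivial element $w$ of the free group is uniformly close to $1$ on $U(n)$. This makes $w+w^{-1}-1$ an analogous example in the group algebra. We follow his plan of a pigeonhole argument followed by a contraction. His pigeonhole argument uses the compactness of $U(n)$, and his contraction uses group commutators. We have neither compactness nor inverses, and work with spectral gaps instead. For related questions on the spectra of single words in positive definite letters, see [JH02, GW26].

In §4 we construct the matrices of size $5j$, and in §5 we apply the results to eigenvalue optimization.

## 2. Sums of hermitian squares with few terms

### 2.1. Upper bounds

We begin with a standard compression argument. The *right chips* of a word are its suffixes.

**Proposition 2.1.** *If $f=f^*\notin\Sigma^2$ has $t$ terms and degree $d$, then $\operatorname{size}(f)\le td+1$.*

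*Proof.* By Helton's theorem, $\langle f(A)v,v\rangle<0$ for some $A$ and $v$. Compress $A$ to the span of the vectors $w(A)v$, where $w$ runs over the right chips of the words in $f$. This space has dimension at most $td+1$, and $f(A)v$ is unchanged. ∎

**Proposition 2.2.** *If $f=f^*\notin\Sigma^2$ has at most two terms, then $\operatorname{size}(f)\le2$.*

*Proof.* Suppose $f=f^*$ has at most two terms and is positive semidefinite on $2\times2$ matrices. We show $f\in\Sigma^2$ by induction on the degree. By scaling, the lowest and highest homogeneous parts of $f$ are positive semidefinite, so we may assume $f$ is homogeneous. Degrees $0$ and $1$ are clear. If $f=X_if'X_i$, then $f'$ is positive semidefinite on invertible, hence on all, $2\times2$ matrices, and induction applies.

In the remaining cases, substitute $e_ie_i^*$ for $X_i$, where the unit vectors $e_i\in\mathbb R^2$ are pairwise nonparallel and have positive inner products. A word that begins with $X_i$ and ends with $X_l$ becomes a positive multiple of $e_ie_l^*$.

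If $f=a(w+w^*)$, where $a\ne0$ and the first and last letters of $w$ differ, then the value of $f$ is indefinite. So $f=au+bw$ with symmetric words $u,w$ whose first letters differ, and the substitution gives $a,b>0$. Setting all variables equal to $-1$ shows that the degree is even. Thus $u$ and $w$ are hermitian squares. ∎

### 2.2. Trinomials

For $0<c<2$ and $g_j$ as in (1), put
$$f_{j,c}=1-c\,g_j^*g_j+(g_j^2)^*g_j^2 .$$

**Theorem 2.3.** *There is an absolute constant $K$ such that the following hold for all $n,j\ge1$ and $0<c<2$.*

(a) *If $j\ge Kn+\log_2\frac{2}{2-c}$, then $f_{j,c}(A,B)\succeq0$ for all symmetric $n\times n$ matrices $A,B$.*

(b) *$\operatorname{size}(f_{j,c})\le5j$. In particular, $f_{j,c}\notin\Sigma^2$.*

We translate this into a problem about one matrix. Let
$$\Phi(M)=MM^*M^2M^{*2},$$
so that $g_j(A,B)=\Phi^j(AB)$, where $\Phi^j$ is the $j$-th iterate. For invertible $M$ define
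$$q(M)=\sup_{v\ne0}\frac{\|Mv\|^2}{\|v\|\,\|M^2v\|},\qquad q_{n,j}=\sup_{M\in\mathrm{GL}_n}q(\Phi^j(M))\in[1,\infty].$$

**Lemma 2.4.** *The infimum of the smallest eigenvalue of $f_{j,c}(A,B)$ over symmetric $n\times n$ matrices $A,B$ is $1-c^2q_{n,j}^2/4$.*

*Proof.* By continuity we may restrict to invertible $A,B$. Every real square matrix is a product of two symmetric ones [TZ59], so $G=g_j(A,B)$ ranges over $\Phi^j(\mathrm{GL}_n)$. This set is closed under multiplication by positive scalars, and for a unit vector $v$,
$$\min_{x>0}\big(1-cx^2\|Gv\|^2+x^4\|G^2v\|^2\big)=1-\frac{c^2\|Gv\|^4}{4\|G^2v\|^2}.\qquad∎$$

## 3. Nearly symmetric words

Throughout this section the constants in $O(\cdot)$ are absolute, and in particular independent of $n$. Matrix error terms are measured in the Frobenius norm.

We measure the relative distance from $M\in\mathrm{GL}_n$ to the positive definite matrices by
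$$\alpha(M)=\inf\{\|E\|_F : M=S(I+E),\ S=S^*\succ0\}.$$
It is invariant under orthogonal conjugation.

**Theorem 3.1.** *There is an absolute constant $K_0$ such that*
$$\alpha(\Phi^j(M))\le2^{K_0n-j}$$
*for all $M\in\mathrm{GL}_n$ and all $j\ge K_0n$.*

We first show that $\Phi$ contracts $\alpha$ once $\alpha$ is small. We then show that every orbit reaches this region within $O(n)$ steps.

### 3.1. Local contraction

**Lemma 3.2.** *There is an absolute $\eta_0\in(0,1)$ such that $\alpha(M)<\eta_0$ implies*

(a) $q(M)\le1+O(\alpha(M))$;

(b) $\alpha(\Phi(M))\le\alpha(M)/2$.

*Proof.* Write $F=F_-+F_+$, with $F_-$ strictly lower triangular and $F_+$ upper triangular. If $\|F\|_F\le1/8$, the map $Z\mapsto F-Z_-Z_+$ preserves the Frobenius ball of radius $2\|F\|_F$. A fixed point gives
$$I+F=(I+Z_-)(I+Z_+),\qquad Z=F+O(\|F\|_F^2). \tag{2}$$

Let $M=SU$ with $S\succ0$, $U=I+E$ and $\|E\|_F=\eta<\eta_0$. Diagonalize $S$ orthogonally, absorb the diagonal of $U$ into $S$, and reorder the basis. We may thus assume that $S=\operatorname{diag}(s_1,\dots,s_n)$ with $s_1\ge\dots\ge s_n>0$, that $E$ has zero diagonal, and that $\|E\|_F\le\eta+O(\eta^2)$.

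For $a\ge0$, the map $L\mapsto S^aLS^{-a}$ does not increase the Frobenius norm of a lower triangular matrix. The same holds for $R\mapsto S^{-a}RS^a$ on upper triangular matrices.

(a) Factor $U=LR$ by (2). Given $v$, put $w=(S^{-1}RS)Uv$. Then $Sw=RMv$ and $M^2v=(SLS^{-1})S^2w$. So the norms of $w,Sw,S^2w$ agree with those of $v,Mv,M^2v$ up to factors $1+O(\eta)$. Now use $\|Sw\|^2\le\|w\|\|S^2w\|$.

(b) We have
$$\Phi(M)=S\,(UU^*)\,S^2\,U\,S\,(UU^*)\,S\,U^*\,S. \tag{3}$$
We collect the powers of $S$ from left to right. Suppose $L$ is lower triangular, $R$ is upper triangular, and $L-I$, $R-I$, $F$ are $O(\eta)$. By (2), $R(I+F)=L'R'$ with triangular factors $L'=I+F_-+O(\eta^2)$ and $R'=R+F_++O(\eta^2)$. Hence
$$LS^aR\,(I+F)\,S^b=\big(L\,S^aL'S^{-a}\big)\,S^{a+b}\,\big(S^{-b}R'S^b\big),$$
and the conjugations do not enlarge the error terms.

Four such steps turn (3) into $\Phi(M)=LS^6R$, where
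$$L=I+\sum_aS^a(F_a)_-S^{-a}+O(\eta^2),\qquad R=I+\sum_aS^{a-6}(F_a)_+S^{6-a}+O(\eta^2).$$
Here $a\in\{1,3,4,5\}$, $F_1=F_4=E+E^*$, $F_3=E$ and $F_5=E^*$.

Fix $i>l$ and put $z=s_i/s_l\in(0,1]$, $x=E_{il}$, $y=E_{li}$. The first-order part of $(L-R^*)_{il}$ is
$$\big[(z+z^4)(x+y)+z^3x+z^5y\big]-\big[(z^5+z^2)(x+y)+z^3y+zx\big]=z(1-z)(1-z^2)(y-zx).$$
Its absolute value is at most $\frac14\sqrt{x^2+y^2}$, because $z(1-z)\le\frac14$ and $(1-z^2)\sqrt{1+z^2}\le1$. The first-order part of $L-R^*$ vanishes on and above the diagonal. Therefore $\|L-R^*\|_F\le\eta/4+O(\eta^2)$. Since
$$\Phi(M)=(LS^6L^*)\big(I+(L^*)^{-1}(R-L^*)\big),$$
we get $\alpha(\Phi(M))\le\eta/4+O(\eta^2)\le\eta/2$ if $\eta_0$ is small. In both parts, let $\eta$ tend to $\alpha(M)$. ∎

### 3.2. Spectral gaps

We use two classical majorizations [Bha97, Chapters II and III]. Weyl's theorem says that $\lambda(M)$ is majorized by $\mu(M)$. The Gel'fand–Naimark theorem says that $\mu(UM)-\mu(M)$ and $\mu(MU)-\mu(M)$ are majorized by $\mu(U)$, so they have norm at most $\|\mu(U)\|$. Recall also that $\|\mu(I+Z)\|=O(\|Z\|_F)$ for $\|Z\|_F\le1/2$.

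From $M^{-1}\Phi(M)M=(M^*M^2)(M^*M^2)^*$ we see that $\Phi(M)$ has positive eigenvalues and
$$\lambda(\Phi(M))=2\mu(M^*M^2). \tag{4}$$
From $M^*M=(M^*M^2)M^{-1}$ we get $2\|\mu(M)\|\le\|\mu(M^*M^2)\|+\|\mu(M)\|$, that is,
$$\|\mu(M)\|\le\|\mu(M^*M^2)\|. \tag{5}$$

For $0\le k\le n$, let $\rho_k(M)$ and $\varphi_k(M)$ be the sums of the first $k$ entries of $\lambda(M)$ and $\mu(M)$. They are the logarithms of the spectral radius and of the norm of the exterior power $\Lambda^kM$. Both are concave in $k$. Put
$$\delta_k=\varphi_k-\rho_k\ge0,\qquad\Gamma_k=2\rho_k-\varphi_{k-1}-\varphi_{k+1},$$
the latter for $0<k<n$. Note that $\delta_0=\delta_n=0$.

**Lemma 3.3.** *Suppose $M$ has positive eigenvalues.*

(a) *We have $\rho_k(\Phi(M))\ge6\rho_k(M)$, $\varphi_k(\Phi(M))\le6\varphi_k(M)$ and $\delta_k(\Phi(M))\le3\delta_k(M)$. In particular, $\Gamma_k(\Phi(M))\ge6\Gamma_k(M)$.*

(b) *If $\Gamma_k(M)\ge1$, then $\delta_k(\Phi(M))\le2e^{-2\Gamma_k(M)}$.*

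*Proof.* Let $G=\Lambda^kM$ and $N=G^*G^2$. The matrix $\Lambda^k\Phi(M)=\Phi(G)=GNG^{*2}$ has spectral radius $\|N\|^2$ by (4). Hence
$$e^{\delta_k(\Phi(M))}\le\|G\|\,\|G^2\|\,/\,\|N\|. \tag{6}$$
Let $x$ be a unit eigenvector of $G$ with eigenvalue $r=e^{\rho_k(M)}$. Then $\|N\|\ge\langle G^2x,Gx\rangle=r^3$. Together with (6) and $\|\Phi(G)\|\le\|G\|^6$, this gives (a).

For (b), put $\theta=e^{-\Gamma_k(M)}<1/2$. The product of the two largest singular values of $G$ is
$$\|\Lambda^2G\|=e^{\varphi_{k-1}(M)+\varphi_{k+1}(M)}=\theta r^2.$$
Let $P=I-xx^*$. Since $\|Gx\wedge Gy\|=r\|PGy\|$ for all $y$, we have $\|PG\|\le\theta r$. As $PG^2=(PG)^2$, also $\|PG^2\|\le\theta^2r^2$.

Put $a=\|G^*x\|\ge r$ and $b=\|G^{*2}x\|\ge r^2$. Using $I=xx^*+P$ we obtain
$$\|G\|^2\le a^2(1+\theta^2),\qquad\|G^2\|^2\le b^2(1+\theta^4),\qquad\|N\|\ge ab(1-\theta^3).$$
By (6), $\delta_k(\Phi(M))\le\frac12\theta^2+\frac12\theta^4-\log(1-\theta^3)\le2\theta^2$. ∎

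### 3.3. Proof of Theorem 3.1

Put $M_j=\Phi^{j+1}(M)$ for $j\ge0$. These matrices have positive eigenvalues. By Lemma 3.2(b), it suffices to find $j=O(n)$ with $\alpha(M_j)<\eta_0$.

For $0<k<n$, let $j_k$ be the least $j$ with $\Gamma_k(M_j)\ge1$, or $\infty$ if there is none. Let $C_j=\{k:j_k<j\}$. Cutting $\{1,\dots,n\}$ after each element of $C_j$ divides it into intervals, which we call *blocks*. We shall choose a time near which few cuts appear. At that time the matrix will be nearly block diagonal, with nearly scalar blocks.

**Step 1: Choice of the time.** Let $\Psi_j=\sum_J\sqrt{|J|}$, summed over the blocks at time $j$. Splitting a block into parts of sizes $i\le i'$ increases this sum by
$$\sqrt i+\sqrt{i'}-\sqrt{i+i'}\ge\tfrac12\sqrt i. \tag{7}$$
Thus $\Psi_j$ is nondecreasing, and $0<\Psi_j\le n$. Fix $0<\kappa\le1/8$, a small absolute constant to be chosen below.

CLAIM: *There is $j\le2n/\kappa$ with $|\Psi_{j'}-\Psi_j|\le\kappa|j'-j|$ for all $j'\ge0$.*

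*Proof:* This is the usual covering argument for the maximal inequality. Consider those $j\le2n/\kappa$ for which the inequality fails with some $j'>j$. Take the least such $j$ and a corresponding $j'$, then the least such index that is $\ge j'$, and so on. The resulting intervals $[j,j')$ are disjoint, cover all these indices, and have total length less than $n/\kappa$. Symmetrically, fewer than $n/\kappa$ indices fail with some $j'<j$. There are more than $2n/\kappa$ integers in $[0,2n/\kappa]$, which proves the claim.

Fix such a $j$ and write $C=C_j$. Let $i_k$ be the distance from $k$ to $C\cup\{0,n\}$. Put
$$m_k=j-j_k\quad(k\in C),\qquad m_k=j_k+1-j\quad(k\notin C).$$
Then $m_k\le m$ exactly when $k\in C_{j+m}\setminus C_{\max(j-m,0)}$. By (7) and the claim, at most $4\kappa m$ indices have this property. In particular, $m_k\ge1/(4\kappa)\ge2$. Applying (7) to the single cut $k\notin C$ gives $\frac12\sqrt{i_k}\le\kappa m_k$. Consequently,
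$$i_k\le m_k^2,\qquad\sum_km_k^4\,2^{-m_k}\le\sum_{m\ge1/(4\kappa)}m^52^{-m}=:\varepsilon^2. \tag{8}$$
Terms with $m_k=\infty$ are read as zero. The choice of $\kappa$ makes $\varepsilon$ as small as we please. By Lemma 3.3,
$$\delta_k(M_j)\le2\exp(-2\cdot6^{m_k-1})\le2^{-m_k}\qquad(k\in C). \tag{9}$$

**Step 2: Block diagonalization.** Conjugate $M_j$ orthogonally to an upper triangular matrix $T$ with decreasing diagonal. Let $H=\bigoplus_JT_J$ be its block diagonal part, and write $T=H(I+Z)$.

For $k\in C$, partition
$$T=\begin{pmatrix}T'&T'Z_k\\0&T''\end{pmatrix}$$
with $T'$ of size $k$. The first $k$ rows span a parallelepiped of volume
$$e^{\rho_k(T)}\det(I+Z_kZ_k^*)^{1/2}\le e^{\varphi_k(T)}.$$
Thus $\|Z_k\|_F^2\le e^{2\delta_k(T)}-1$. Apart from initial zeros, the rows of $Z$ in the block ending at $k$ are rows of $Z_k$. So (8) and (9) give $\|Z\|_F=O(\varepsilon)$.

Considering $\Lambda^{k-1}T$ and $\Lambda^{k+1}T$, we also find
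$$\|T'^{-1}\|\le e^{\varphi_{k-1}(T)-\rho_k(T)},\qquad\|T''\|\le e^{\varphi_{k+1}(T)-\rho_k(T)}.$$
The product of these bounds is $e^{-\Gamma_k(T)}\le1$. Hence $\|T_J^{-1}\|\|T_{J'}\|\le1$ whenever the block $J$ precedes $J'$. This has two consequences. First, $\|H^{-1}ZH\|_F\le\|Z\|_F$. Second, $\mu(H)$ and $\mu(H^*H^2)$ are the concatenations of the vectors $\mu(T_J)$ and $\mu(T_J^*T_J^2)$, respectively.

Let $|x|_C$ be the Euclidean distance from $x\in\mathbb R^n$ to the space of vectors that are constant on each block. Let $\widetilde T_J$ be the positive multiple of $T_J$ with determinant $1$. Put
$$s=|\mu(H)|_C=\Big(\sum_J\|\mu(\widetilde T_J)\|^2\Big)^{1/2}.$$
Applying (5) to each $\widetilde T_J$ gives $s\le|\mu(H^*H^2)|_C$. Moreover,
$$T^*T^2=(I+Z)^*\,H^*H^2\,(I+H^{-1}ZH)(I+Z).$$
By the Gel'fand–Naimark theorem and (4),
$$s\le\tfrac12|\lambda(M_{j+1})|_C+O(\varepsilon). \tag{10}$$

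Weyl's theorem for the $\widetilde T_J$ gives $\|\mu(H)-\lambda(H)\|\le2s$. Hence $\|\mu(T)-\lambda(T)\|\le2s+O(\varepsilon)$. The numbers $\delta_l(T)$ are the partial sums of this vector, and they are at most $1$ for $l\in C\cup\{0,n\}$. Therefore
$$\delta_l(M_j)=O\big(i_k(1+s)\big)\qquad(0<k<n,\ k\notin C,\ |l-k|\le1). \tag{11}$$

**Step 3: The blocks are nearly scalar.** By Lemma 3.3(a), the intervals
$$\big[6^{-m}\rho_k(M_{j+m}),\ 6^{-m}\varphi_k(M_{j+m})\big],\qquad m=0,1,\dots,$$
are nested and have length at most $2^{-m}\delta_k(M_j)$. Let $\chi_k$ be their common point. The sequence $\chi$ is concave, so $\gamma_k=2\chi_k-\chi_{k-1}-\chi_{k+1}\ge0$. For every $m\ge0$,
$$\gamma_k\le6^{-m}\big(\Gamma_k+\delta_{k-1}+2\delta_k+\delta_{k+1}\big)(M_{j+m}).$$
For $k\notin C$, take $m=m_k-2$, or let $m\to\infty$ if $m_k=\infty$. Then $\Gamma_k(M_{j+m})<1$, and (11) gives $\gamma_k=O(2^{-m_k}i_k(1+s))$. By (8),
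$$\sum_{k\notin C}i_k\gamma_k=O\big(\varepsilon^2(1+s)\big). \tag{12}$$

Consider a block $\{a+1,\dots,b\}$. On $[a,b]$, the sequence $\chi$ exceeds its chord by at most
$$\sum_{a<k<b}\frac{(k-a)(b-k)}{b-a}\,\gamma_k\le\sum_{a<k<b}i_k\gamma_k.$$
The concave sequence $r_k=\rho_k(M_{j+1})/6$ satisfies $\chi_k-\delta_k(M_j)\le r_k\le\chi_k$. So it exceeds its own chord by at most
$$\sum_{a<k<b}i_k\gamma_k+\delta_a(M_j)+\delta_b(M_j).$$
The difference between $r$ and its chord is concave and vanishes at $a$ and $b$, so its total variation is twice its maximum. Its increments are the entries of $\lambda(M_{j+1})/6$ in the block, minus their mean. We sum over the blocks and bound the Euclidean norm by the $\ell^1$ norm. By (8), (9) and (12), this gives
$$|\lambda(M_{j+1})|_C=O\big(\varepsilon^2(1+s)\big).$$
Substituting into (10) yields $s=O(\varepsilon)$, provided $\varepsilon$ is small enough.

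It remains to estimate $\alpha$. Write $\mu(\widetilde T_J)=(x_i)$, so that $\sum x_i=0$ and $|x_i|\le s\le1$. The diagonal entries of $\widetilde T_J$ are at least $e^{-1}$. Their product is $1$, so the sum of their squares is at least $|J|$. The strictly upper triangular part of $\widetilde T_J$ therefore has squared Frobenius norm at most
$$\sum_ie^{2x_i}-|J|=O\Big(\sum_ix_i^2\Big).$$
Thus $H=S(I+E)$ with $S$ positive diagonal and $\|E\|_F=O(s)$. Since $T=S(I+E)(I+Z)$, we conclude that $\alpha(M_j)=O(\varepsilon)$. This is less than $\eta_0$ for a suitable absolute constant $\kappa$. ∎

### 3.4. Consequences

*Proof of Theorem 2.3(a).* By Theorem 3.1 and Lemma 3.2(a), there is an absolute constant $K$ with
$$q_{n,j}\le1+2^{Kn-j}\qquad(j\ge Kn). \tag{13}$$
Under the hypothesis of (a), this gives $q_{n,j}\le1+\frac{2-c}2\le\frac2c$. Now apply Lemma 2.4. ∎

**Corollary 3.4.** *The words $g_j$ and $g_j^*$ are distinct. However, for $j\ge K_0n+1$ and all symmetric $n\times n$ matrices $A,B$,*
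$$\|g_j(A,B)-g_j^*(A,B)\|\le2^{K_0n+2-j}\,\|g_j(A,B)\|.$$

*Proof.* The word $g_{j+1}$ begins with $g_jg_j^*$, while $g_{j+1}^*$ begins with $g_jg_j$. So the first assertion follows by induction.

If $G=S(I+E)$ with $S=S^*$ and $\|E\|_F=\eta<1$, then $\|G-G^*\|\le2\eta\|S\|\le2\eta\|G\|/(1-\eta)$. Theorem 3.1 now gives the inequality for invertible $A,B$, and continuity gives it in general. ∎

## 4. Matrices of size $5j$

We prove Theorem 2.3(b) by running $\Phi$ backwards. Taking a preimage costs one dimension. Restoring a positive spectrum, so that another preimage can be taken, costs four. In this section constants may depend on the given matrix.

### 4.1. Preimages

The first lemma uses the parametrization of factorizations into two positive definite matrices from [JH02, Lemma 1.2].

**Lemma 4.1.** *Suppose $M\in\mathrm{GL}_m$ has distinct positive eigenvalues. Then $M\oplus(\beta)\in\Phi(\mathrm{GL}_{m+1})$ for some $\beta>0$.*

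*Proof.* Let $n=m+1$. For $x\in\mathbb R^n$ write $e^x=\operatorname{diag}(e^{x_i})$. We have $M\oplus(e^{\ell_n})=Ze^\ell Z^{-1}$, where $Z=Z_0\oplus(1)$ and $\ell_1,\dots,\ell_m$ are fixed, and $\ell_n$ is still to be chosen. This matrix is the product $PQ$ of
$$P=Ze^xZ^*,\qquad Q=(Z^*)^{-1}e^{\ell-x}Z^{-1}.$$
It suffices to choose $\ell_n$ and $x$ so that $P$ and $P'=P^{-1/2}QP^{-1/2}$ have the same eigenvalues. Indeed, then $P'=OPO^*$ with $O$ orthogonal. The matrix $N=P^{1/2}O$ satisfies $NN^*=P$ and $N^2N^{*2}=NPN^*=Q$, whence $\Phi(N)=PQ$.

The eigenvalues of $P$ are those of $e^{x/2}Z^*Ze^{x/2}$, which lies between constant multiples of $e^x$. The eigenvalues of $P'$ are the squared singular values of
$$\big(e^{-x/2}(Z^*Z)^{-1}e^{-x/2}\big)\,e^{\ell/2}.$$
The first factor lies between constant multiples of $e^{-x}$, and the last coordinate splits off as a direct summand. By the min-max principle, $\lambda(P)$ and $\lambda(P')$ are therefore within a constant of the decreasing rearrangements of $x$ and $\ell-2x$, respectively. The constant is independent of $x$ and $\ell_n$.

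For $\theta>0$ put
$$a_i=(-2)^{i-1}\theta,\qquad\ell_n=(1-(-2)^n)\theta,\qquad x=a+y,\quad y\in[-R,R]^n.$$
Then $-2a_{i-1}=a_i$ for $i>1$, and $\ell_n-2a_n=a_1$. Read indices cyclically. If $\theta$ is large in terms of $R$, the sequences $(x_i)$ and $(\ell_{i-1}-2x_{i-1})$ are both ordered like $(a_i)$. So the logarithms of the eigenvalues of $P$ and $P'$ can be labeled as
$$a_i+y_i+u_i(y)\qquad\text{and}\qquad a_i-2y_{i-1}+u_i'(y).$$
Here $u_i,u_i'$ are continuous and bounded by a constant $R_0$ independent of $R$ and $\theta$.

The linear map $\mathcal L(y)=(y_i+2y_{i-1})_i$ satisfies $\|\mathcal L(y)\|_\infty\ge\|y\|_\infty$. For $R=2R_0$, the map $y\mapsto\mathcal L^{-1}(u'(y)-u(y))$ thus preserves the cube. By Brouwer's theorem it has a fixed point, and there the two spectra coincide. ∎

### 4.2. Making the spectrum positive

Write $\mathbb R^{m+4}=V_+\oplus V_0\oplus V_-$ with $V_0=\mathbb R^m$ and $\dim V_\pm=2$. Call a family of matrices $G_\tau$ *graded with center* $G\in\mathrm{GL}_m$ if, as $\tau\to\infty$,
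$$G_\tau=U_\tau D_\tau U_\tau',\qquad D_\tau=\operatorname{diag}(\tau^aG_+,\,G,\,\tau^{-a}G_-),\qquad U_\tau,U_\tau'\to I,$$
for some fixed $a>0$ and $G_\pm\in\mathrm{GL}_2$.

**Lemma 4.2.** *Products and transposes of graded families are graded, and their centers are the corresponding products and transposes. If $G_\tau$ has center $G$, then $\liminf_{\tau\to\infty}q(G_\tau)\ge q(G)$.*

*Proof.* Transposes are clear. In a product, factor the matrix between the two block diagonal factors as $LR$, with $L$ lower triangular, $R$ upper triangular and $L,R\to I$. Move $L$ to the left and $R$ to the right by conjugation. The conjugates still tend to $I$.

For the last assertion, let $0\ne y\in V_0$. Since $U_\tau'U_\tau\to I$, there are $p_\tau\in V_+$ tending to $0$ such that $U_\tau'U_\tau(p_\tau+Gy)$ has no $V_+$ component. Put $v_\tau=U_\tau'^{-1}(\tau^{-a}G_+^{-1}p_\tau+y)$. Then $v_\tau\to y$, $G_\tau v_\tau\to Gy$ and $G_\tau^2v_\tau\to G^2y$. ∎

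We also need the pole placement theorem [Won67]. It says that if the row vectors $e^*N^i$, $i\ge0$, span the whole space, then $N+be^*$ has any prescribed real monic characteristic polynomial for a suitable vector $b$.

**Lemma 4.3.** *Let $j\ge1$, $M\in\mathrm{GL}_m$ and $q(\Phi^j(M))>r$. Then $q(\Phi^j(\widehat M))>r$ for some $\widehat M\in\mathrm{GL}_{m+4}$ with distinct positive eigenvalues.*

*Proof.* The function $q$ is lower semicontinuous. So we may perturb $M$ to have distinct complex eigenvalues, and choose a real cyclic vector $u$ for $M^*$. Let $e_1,e_2$ and $e_3,e_4$ be orthonormal bases of $V_-$ and $V_+$. Define $N$ by
$$v\mapsto Mv+\langle u,v\rangle e_1\quad(v\in V_0),\qquad e_1\mapsto e_2\mapsto e_3\mapsto e_4\mapsto b.$$
For $b=0$, the rows $e_4^*N^i$ are $e_4^*,e_3^*,e_2^*,e_1^*,u^*,u^*M,\dots$, and these span. Hence we can choose $b$ so that $N$ has distinct positive eigenvalues. The same then holds for $N_\eta=N+\eta e_4e_1^*$ when $\eta>0$ is small.

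For a block matrix $W$ whose corner $W_{+-}:V_-\to V_+$ is invertible, put
$$\sigma(W)=W_{00}-W_{0-}W_{+-}^{-1}W_{+0}.$$
The matrices $N_\eta$ and $N^2$ have invertible corners, and their $(+,0)$ blocks vanish. So $\sigma(N_\eta)=M$ and $\sigma(N^2)=M^2$. By continuity, $\sigma_\eta:=\sigma(N_\eta^2)\to M^2$ as $\eta\to0$. Fix $\eta>0$ so small that $\sigma_\eta$ is defined and invertible and
$$q\big(\Phi^{j-1}(MM^*\sigma_\eta\sigma_\eta^*)\big)>r. \tag{14}$$

Let $\Delta=\operatorname{diag}(\tau I,I,\tau^{-1}I)$. Let $\Pi$ be the permutation matrix that exchanges $V_+$ and $V_-$ and fixes $V_0$. For $W=N_\eta$ or $W=N_\eta^2$, block Gaussian elimination gives $W\Pi=LDR$. Here $L$ and $R$ are block lower and upper triangular with identity diagonal blocks, and $D$ is invertible and block diagonal with middle block $\sigma(W)$. Since $\Delta^{-1}\Pi=\Pi\Delta$,
$$(\Delta W\Delta^{-1})\Pi=(\Delta L\Delta^{-1})(\Delta D\Delta)(\Delta^{-1}R\Delta)$$
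is graded with center $\sigma(W)$.

Put $\widehat M=\Delta N_\eta\Delta^{-1}$, which has distinct positive eigenvalues. By Lemma 4.2,
$$\Phi(\widehat M)=(\widehat M\Pi)(\widehat M\Pi)^*(\widehat M^2\Pi)(\widehat M^2\Pi)^*$$
is graded with center $MM^*\sigma_\eta\sigma_\eta^*$. Hence $\Phi^j(\widehat M)$ is graded, and its center is the matrix in (14). Lemma 4.2 gives $q(\Phi^j(\widehat M))>r$ for large $\tau$. ∎

*Proof of Theorem 2.3(b).* Let
$$G=\begin{pmatrix}1&x\\0&2\end{pmatrix},\qquad v=\begin{pmatrix}-3x\\1\end{pmatrix}.$$
Then $Gv=(-2x,2)^*$ and $G^2v=(0,4)^*$, so $q(G)\to\infty$ as $x\to\infty$.

The map $\Phi$ respects direct sums, and adding a direct summand does not decrease $q$. Lemma 4.1 therefore gives $q_{3,1}=\infty$. If $q_{m,j}=\infty$ with $j\ge1$, then Lemma 4.3 followed by Lemma 4.1 gives $q_{m+5,j+1}=\infty$. Thus
$$q_{n,j}=\infty\qquad(j\ge1,\ n\ge5j-2), \tag{15}$$
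and Lemma 2.4 completes the proof. ∎

**Remark 4.4.** By (15) and Lemma 3.2(a), the number of iterations in Theorem 3.1 has the optimal order in $n$. Theorem 2.3 determines the order of $\operatorname{size}(f_j)$, but not the worst case over all trinomials of degree at most $d$ outside $\Sigma^2$. For that quantity we obtain a lower bound of order $\log d$ and the upper bound $3d+1$. We do not know its true order.

## 5. An application: optimization of NC polynomials

For $f=f^*$, let $\operatorname{opt}_n(f)$ be the infimum of the smallest eigenvalue of $f(A)$ over symmetric $n\times n$ matrices. The semidefinite program of [KP10, §5] computes $\inf_n\operatorname{opt}_n(f)$. For sparse $f$, one might hope to approximate this value by optimizing over matrices whose size depends only on the number of terms. The trinomials $f_j=f_{j,1}$ rule this out.

**Corollary 5.1.** *With $K$ as in (13) and $n,j\ge1$,*
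$$\tfrac34-2^{Kn-j}\le\operatorname{opt}_n(f_j)\le\tfrac34\quad\text{if }n\le j/K,\qquad\operatorname{opt}_n(f_j)=-\infty\quad\text{if }n\ge5j.$$

*Proof.* By Lemma 2.4, $\operatorname{opt}_n(f_j)=1-q_{n,j}^2/4$. Apply (13), (15) and $q_{n,j}\ge1$. ∎

The minimum of $f_j$ over scalars is $3/4$. Matrices of size up to $j/(2K)$ improve on it by at most $2^{-j/2}$, although $f_j$ is unbounded below on matrices of size $5j$.

## References

[ADV12] K. Auinger, I. Dolinka, M. V. Volkov, *Matrix identities involving multiplication and transposition*, J. Eur. Math. Soc. 14 (2012); arXiv:0902.1155.

[AMR16] V. Arvind, P. Mukhopadhyay, S. Raja, *Randomized polynomial time identity testing for noncommutative circuits*, arXiv:1606.00596.

[Bha97] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[GW26] F. Garbe, F. Wei, *A characterization for spectral and trace positivity of matrix words*, arXiv:2605.02314.

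[Hel02] J. W. Helton, *"Positive" noncommutative polynomials are sums of squares*, Ann. of Math. 156 (2002).

[JH02] C. R. Johnson, C. J. Hillar, *Eigenvalues of words in two positive definite letters*, SIAM J. Matrix Anal. Appl. 23 (2002); arXiv:math/0511411.

[KP10] I. Klep, J. Povh, *Semidefinite programming and sums of hermitian squares of noncommutative polynomials*, J. Pure Appl. Algebra 214 (2010).

[MP05] S. McCullough, M. Putinar, *Noncommutative sums of squares*, Pacific J. Math. 218 (2005).

[Tho13] A. Thom, *Convergent sequences in discrete groups*, Canad. Math. Bull. 56 (2013); arXiv:1003.4093.

[TZ59] O. Taussky, H. Zassenhaus, *On the similarity transformation between a matrix and its transpose*, Pacific J. Math. 9 (1959).

[Won67] W. M. Wonham, *On pole assignment in multi-input controllable linear systems*, IEEE Trans. Automat. Control 12 (1967).
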